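\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sq}{\mathbb{S}}
\newcommand{\Su}{\mathcal{S}}
\newcommand{\VR}{\mathbb{VR}}
\newcommand{\Dgm}{\mathrm{Dgm}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Consistency and Robustness of the Huberized Distance-to-Measure through a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

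\begin{center}\textbf{Abstract}\end{center}
The Huberized Distance-to-Measure of Mahato and Dhar is a weight function for the persistent homology of contaminated data. Its main guarantees are uniform consistency and a maximum bias linear in the contamination level, together with the resulting bounds for persistence diagrams. This article derives these guarantees from one elementary inequality: the error in the functional is controlled by the $L^1$ error in the distribution function of the squared distance and the error in the trimming level. The proof uses no quantile estimates, implicit function theorem or Vapnik--Chervonenkis theory. It works on every compact metric space, needs no density bounds, and gives almost sure convergence. We also make explicit a non-degeneracy condition left implicit in the original argument, and show that it is necessary for the linear bias bound.

\section{Introduction}
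A persistence diagram computed from a sample is useful only if it changes little under resampling and under the addition of a few outliers. For weighted Vietoris--Rips filtrations, stability theory bounds the change in the diagram by a support error plus the uniform error in the weight function. The statistical work lies in controlling the latter.

\subsection{The Huberized Distance-to-Measure and Its Guarantees}
The squared distance-to-measure (DTM) of \citet{CCM} averages the squared distances from a point to the nearest fraction $m$ of the mass. \citet{MD} replace this average by a Huber location parameter. Their main results state that the empirical functional and its persistence diagrams are consistent (their Theorems 4.1 and 4.2), and bound the maximum bias of both under contamination (their Theorems 5.1 and 5.2). The statements on diagrams also require the functional to be Lipschitz (their Theorem 3.2). We prove all five statements, keeping the numbers of the first four.

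\subsection{Related Work}
The only earlier proofs known to us are those of \citet{MD}, who use three separate arguments. Lipschitz continuity comes from the implicit function theorem, a lower bound on a derivative, and an estimate for the symmetric difference of two trimming balls. Consistency comes from a Glivenko--Cantelli theorem for VC classes, a second uniform law for trimmed losses, and an argmin argument. The bias bound comes from a perturbation lemma for quantiles and a splitting of the estimating equation.

Several of our ingredients are known. \citet{CFL} and \citet{CMM} study the classical DTM through the law of the squared distance, and the latter discuss the effect of gaps in that law. The analysis of a location estimator through its monotone estimating equation goes back to \citet{Huber}; see \citet{Mizera} on uniqueness. Lemma~\ref{lem:window} is a form of the folklore fact that the Huber loss is, up to constants, the absolute value smoothed by a uniform kernel. The finite-net step in Theorem~\ref{thm:cons} is the usual one for equicontinuous families. The topological step, Lemma~\ref{lem:rips}, is essentially due to \citet[Lemmas 4.2 and 5.5, Proposition 5.4]{BCOS} and \citet[Propositions 3.2 and 3.3]{Anai}. For completeness we include a short proof of it, following \citet{CDO}.

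\subsection{Objectives and Contributions}
Our objective is to replace the three arguments by one. Two observations make this possible. First, keeping the lowest fraction $m$ of a law turns its distribution function $F$ into $\min(F/m,1)$, and the Huber equation asks that this function average to $1/2$ over a window of fixed length. Both operations are Lipschitz in $F$ for the $L^1$ norm, so the trimming quantile never has to be estimated. Second, the population estimating function and its derivative have no common zero. By compactness, the distance to the root is then at most a constant times the residual.

Together these give Lemma~\ref{lem:main}. Lipschitz continuity, consistency and the bias bound follow by applying it to a displaced point, to the empirical measure and to the contaminated measure. The only limit theorem needed for the functional is the Glivenko--Cantelli theorem on the real line.

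\subsection{Challenges}
The Huber loss is not strictly convex, so its minimizers need not be unique. For the empirical and contaminated functionals we allow any minimizer. For the population functional, uniqueness is presupposed by the statements to be proved. The original density assumption ensures it when the squared distances have interval support, which is how that assumption is used in the original proofs. If it is read as allowing gaps, the functional can be undefined and the bias bound can fail. Section~\ref{sec:role} determines exactly when this happens, so that both readings are covered.

\subsection{Organization}
Section~\ref{sec:frame} gives the framework and assumptions, and Section~\ref{sec:huber} the comparison inequality. Sections~\ref{sec:large} and~\ref{sec:robust} deduce consistency and robustness. Section~\ref{sec:role}, on which these proofs do not depend, examines the assumptions, and Section~\ref{sec:end} concludes. Deferred proofs of lemmas and propositions are in Appendix~A, and those of theorems in Appendix~B.

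\subsection{Notation}
Throughout, $(\M,d)$ is a compact metric space of diameter $D$, and $m\in(0,1)$ and $c>0$ are fixed. The signal distribution $\PP$ is a Borel probability measure on $\M$ with support $\Su_\PP$. We put $\Sq_x(z)=d(x,z)^2$, and $F_x$ is the distribution function of $\Sq_x$ under $\PP$. The class of distribution functions of laws on $[0,D^2]$, regarded as functions on $\R$, is $\mathcal D$, and $F^{-1}(u)=\inf\{t:F(t)\ge u\}$. The norm of $L^1(\R)$ is $\|\cdot\|_1$, and the supremum norm on $\M$ is $\|\cdot\|_\infty$. The Hausdorff and bottleneck distances are $d_H$ and $d_B$. Homology has coefficients in a field, and its dimension $p\ge0$ is arbitrary.

\section{Mathematical Framework and Preliminaries}\label{sec:frame}
\subsection{Metric and Probabilistic Framework}
Let $X_1,X_2,\dots$ be independent with law $\PP$. Write $\PP_n$ for the empirical measure of the first $n$, and $F_{n,x}$ for the distribution function of $\Sq_x$ under $\PP_n$. The triangle inequality gives $|\Sq_x-\Sq_y|\le 2D\,d(x,y)$. Hence, by Fubini's theorem,
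\begin{equation}\label{eq:move}
\|F_x-F_y\|_1\le \int_\M\int_\R\big|\one_{\{\Sq_x\le t\}}-\one_{\{\Sq_y\le t\}}\big|\,dt\,d\PP
=\int_\M|\Sq_x-\Sq_y|\,d\PP\le 2D\,d(x,y).
\end{equation}
This holds for any probability measure, and in particular for $\PP_n$.

\subsection{Filtrations and Persistent Homology}
Let $A\subseteq\M$ be nonempty and let $f:\M\to[0,D]$ be any function. For $t\ge f(x)$ put $r^f_x(t)=(t^2-f(x)^2)^{1/2}$. The weighted Vietoris--Rips complex $\VR_t(A,f)$ consists of the finite sets $\sigma\subseteq A\cap\{f\le t\}$ such that
\[
d(x,x')\le r^f_x(t)+r^f_{x'}(t)\quad\text{for all }x,x'\in\sigma .
\]
A filtration is \emph{q-tame} if the map in homology from scale $s$ to scale $t$ has finite rank whenever $s<t$. A \emph{correspondence} between $A$ and $A'$ is a set $C\subseteq A\times A'$ that projects onto both factors. We use the following general result.

\begin{theorem}[\citealp{CDO}, Proposition 4.2 and Theorem 2.3]\label{thm:cdo}
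Let $(V_t)_{t\in\R}$ and $(V'_t)_{t\in\R}$ be filtered simplicial complexes with vertex sets $A$ and $A'$, and let $C$ be a correspondence. Suppose that for every $t$ and $\sigma\in V_t$, every finite subset of $C(\sigma)$ belongs to $V'_{t+\varepsilon}$, and likewise with the roles exchanged. Then the homology persistence modules are $\varepsilon$-interleaved. Moreover, q-tame modules have well-defined persistence diagrams, and the diagrams of $\varepsilon$-interleaved q-tame modules are within bottleneck distance $\varepsilon$.
\end{theorem}

\begin{lemma}\label{lem:rips}
Let $A,A'\subseteq\M$ be nonempty and compact, and let $f,g:\M\to[0,D]$. The filtration $\VR(A,f)$ is q-tame, so its diagram $\Dgm_p(A,f)$ exists. If $g$ is $L$-Lipschitz, then
\[
d_B\big(\Dgm_p(A,f),\Dgm_p(A',g)\big)\le\|f-g\|_\infty+(1+L)\,d_H(A,A').
\]
\end{lemma}
\noindent\textbf{Proof:} See Appendix~\ref{pf:rips}.\hfill$\blacksquare$

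\subsection{Assumptions}
We work under two conditions, each imposed for every $x\in\M$.
\begin{itemize}
\item[(H1)] \textbf{No atoms:} $F_x$ is continuous on $\R$.
\item[(H2)] \textbf{No long gap at the trimmed median:} the interval $J_x=\{t:F_x(t)=m/2\}$ has length $|J_x|<2c$.
\end{itemize}

\begin{remark}
\citet{MD} take $\M\subset\R^\ell$ and assume (A1) compactness and positive reach of the support, (A2) a bound $a\varepsilon^b$ from below on the mass of small $\varepsilon$-balls centred in the support, (A3) a Lebesgue density between two positive constants on the support, and (A4) that the law of $\Sq_x$ has a density lying, on its support, between two positive constants independent of $x$.

Clearly (A4) implies (H1). Their proofs (Appendices A.8 and B.5 there) integrate the lower bound in (A4) over intervals, and so treat the support of the law of $\Sq_x$ as an interval. In that case $J_x$ is a single point, and (H2) holds for all $m$ and $c$. On any reading of (A4), condition (H2) holds as soon as the population functional is defined for every $c>0$, as their statements require; see Proposition~\ref{prop:role}(a). Of (A1)--(A3), we use only the compactness of $\M$.
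\end{remark}

\section{Huberized Distance-to-measure}\label{sec:huber}
\subsection{Huber Loss Function}
The Huber loss is $\rho_c(u)=u^2/2$ for $|u|\le c$ and $\rho_c(u)=c|u|-c^2/2$ otherwise. A \emph{Huber centre} of $G\in\mathcal D$ is any minimizer over $\R$ of $\theta\mapsto\int\rho_c(s-\theta)\,dG(s)$.

\begin{lemma}\label{lem:window}
Every $G\in\mathcal D$ has a Huber centre. The Huber centres lie in $[0,D^2]$ and are exactly the solutions $\theta$ of
\begin{equation}\label{eq:window}
\int_{\theta-c}^{\theta+c}G(t)\,dt=c .
\end{equation}
\end{lemma}
\noindent\textbf{Proof:} See Appendix~\ref{pf:window}.\hfill$\blacksquare$

\subsection{Population and Empirical Huberized DTM}
For $F\in\mathcal D$ and $\mu\in(0,1]$, define the trimmed distribution function
\[
T_\mu F=\min(F/\mu,\,1)\in\mathcal D .
\]
Suppose $\Sq_x$ has distribution function $F$ under some measure. The Huberized DTM of that measure at $x$ is the square root of a Huber centre of the law of $\Sq_x$ given $\Sq_x\le F^{-1}(m)$. This conditional law has distribution function
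\begin{equation}\label{eq:cond}
T_\mu F,\qquad\text{where }\mu=F\big(F^{-1}(m)\big).
\end{equation}
For $\PP$, condition (H1) gives $\mu=m$. Thus the population functional $\delta=\delta_{\PP,m,c}\ge0$ is defined by
\[
\delta(x)^2\ \text{ is the Huber centre of }\ G_x:=T_mF_x ,
\]
provided this centre is unique.

The estimator $\widehat\delta_n=\widehat\delta_{\PP_n,m,c}\ge0$ uses instead the $k=\lceil mn\rceil$ smallest of $\Sq_x(X_1),\dots,\Sq_x(X_n)$. Exactly $\min(nF_{n,x}(t),k)$ of these $k$ values are at most $t$, even in the presence of ties. Hence
\[
\widehat\delta_n(x)^2\ \text{ is a Huber centre of }\ T_{k/n}F_{n,x},
\]
chosen arbitrarily for each $x$. By Lemma~\ref{lem:window}, all these functionals take values in $[0,D]$.

\subsection{Properties of the Population Functional}
The next lemma carries the whole argument.

\begin{lemma}[Comparison inequality]\label{lem:main}
Under (H1) and (H2), each $G_x$ has a unique Huber centre, and there is a finite constant $K$, depending only on $\M,\PP,m,c$, with the following property. If $x\in\M$, $F\in\mathcal D$, $\mu\in[m,1]$, and $r\ge0$ is such that $r^2$ is a Huber centre of $T_\mu F$, then
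\begin{equation}\label{eq:main}
|r-\delta(x)|\le K\big(\|F-F_x\|_1+D^2(\mu-m)\big).
\end{equation}
\end{lemma}
\noindent\textbf{Proof:} See Appendix~\ref{pf:main}.\hfill$\blacksquare$

\begin{remark}
The function $F$ need not be continuous or close to $F_x$. This is why one statement serves for empirical measures and for arbitrary contamination.
\end{remark}

\begin{theorem}\label{thm:lip}
Under (H1) and (H2), $\delta$ is $2DK$-Lipschitz on $\M$.
\end{theorem}
\noindent\textbf{Proof:} Take $F=F_y$, $\mu=m$ and $r=\delta(y)$ in \eqref{eq:main}, and use \eqref{eq:move}.\hfill$\blacksquare$

\medskip
From now on, $L_*$ denotes any Lipschitz constant of $\delta$.

\section{Large Sample Properties}\label{sec:large}
\subsection{Consistency of the Huberized DTM}
\begin{theorem}\label{thm:cons}
Under (H1) and (H2), $\|\widehat\delta_n-\delta\|_\infty\to0$ almost surely and in probability.
\end{theorem}
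\noindent\textbf{Proof:} See Appendix~\ref{pf:cons}.\hfill$\blacksquare$

\begin{remark}
The proof bounds the error by a random variable that does not depend on the choice of empirical minimizers. For a non-measurable choice, convergence therefore still holds in outer probability.
\end{remark}

\subsection{Huberized DTM based Persistence Diagrams}
\begin{theorem}\label{thm:dgm}
Under (H1) and (H2), for every $p\ge0$,
\[
d_B\big(\Dgm_p(\Su_{\PP_n},\widehat\delta_n),\Dgm_p(\Su_\PP,\delta)\big)
\le\|\widehat\delta_n-\delta\|_\infty+(1+L_*)\,d_H(\Su_{\PP_n},\Su_\PP),
\]
and the right side tends to $0$ almost surely and in probability.
\end{theorem}
\noindent\textbf{Proof:} The inequality is Lemma~\ref{lem:rips}, and Theorem~\ref{thm:cons} handles the first term. For the second, cover $\Su_\PP$ by finitely many open $\varepsilon$-balls centred in $\Su_\PP$. Each has positive mass. So, almost surely, the sample lies in $\Su_\PP$ and eventually meets every ball, and then $d_H(\Su_{\PP_n},\Su_\PP)\le2\varepsilon$. Let $\varepsilon\downarrow0$ along a sequence.\hfill$\blacksquare$

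\section{Robustness Study: Sparsity}\label{sec:robust}
For $\alpha\in[0,1/2)$ and an arbitrary Borel probability measure $\QQ$ on $\M$, let $\PP_\alpha=(1-\alpha)\PP+\alpha\QQ$. Let $\delta_\alpha$ be its Huberized DTM, with any choice of minimizers. Suprema over $\QQ$ below also range over these choices.

\subsection{Maximum Bias}
\begin{definition}
The maximum bias of the functional is $B(\alpha)=\sup_\QQ\|\delta_\alpha-\delta\|_\infty$.
\end{definition}

\begin{theorem}[Maximum bias bound]\label{thm:bias}
Under (H1) and (H2), with $C^*=2KD^2$, for every $\alpha\in[0,1/2)$,
\[
B(\alpha)\le C^*\alpha\le C^*\frac{\alpha}{1-\alpha}.
\]
\end{theorem}
\noindent\textbf{Proof:} See Appendix~\ref{pf:bias}.\hfill$\blacksquare$

\subsection{Topological Robustness under Sparse Contamination}
\begin{definition}
The maximum bias of the diagram in dimension $p$ is
\[
B_p^{PD}(\alpha)=\sup_\QQ d_B\big(\Dgm_p(\Su_{\PP_\alpha},\delta_\alpha),\Dgm_p(\Su_\PP,\delta)\big).
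\]
\end{definition}

\begin{theorem}[Maximum bias bound for persistence diagrams]\label{thm:biasdgm}
Under (H1) and (H2), for every $p\ge0$ and $\alpha\in[0,1/2)$,
\begin{equation}\label{eq:biasdgm}
B_p^{PD}(\alpha)\le B(\alpha)+(1+L_*)\sup_\QQ d_H(\Su_{\PP_\alpha},\Su_\PP).
\end{equation}
If the last supremum is at most $C_H\alpha/(1-\alpha)$, then $B_p^{PD}(\alpha)\le C^{**}\alpha/(1-\alpha)$, where $C^{**}=C^*+(1+L_*)C_H$.
\end{theorem}
\noindent\textbf{Proof:} Apply Lemma~\ref{lem:rips} with $f=\delta_\alpha$ and $g=\delta$, take suprema, and use Theorem~\ref{thm:bias}.\hfill$\blacksquare$

\begin{remark}
Tameness of the contaminated filtration, assumed by \citet{MD}, is not needed, since Lemma~\ref{lem:rips} provides the diagram for every $\QQ$. When $\QQ$ is unrestricted and $\alpha>0$, the supremum in \eqref{eq:biasdgm} equals $d_H(\M,\Su_\PP)$, so it is of order $\alpha$ only if $\Su_\PP=\M$. The same proof applies when $\QQ$ is restricted to any smaller class.
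\end{remark}

\section{The Role of the Assumptions}\label{sec:role}
The following proposition treats the cases excluded by (H2). Consistency holds whenever the population functional is defined, and the linear bias bound holds only under (H2).

\begin{proposition}\label{prop:role}
Assume (H1).
\begin{itemize}
\item[(a)] $G_x$ has a unique Huber centre if and only if $|J_x|\le2c$. In particular, if $\delta$ is defined for every $c>0$, then (H2) holds for every $c>0$.
\item[(b)] If $|J_x|\le 2c$ for all $x$, then $\delta$ is Lipschitz, and Theorems~\ref{thm:cons} and~\ref{thm:dgm} and inequality \eqref{eq:biasdgm} remain true.
\item[(c)] If, in addition, $|J_x|=2c$ for some $x$, then $B(\alpha)/\alpha\to\infty$ as $\alpha\downarrow0$.
\end{itemize}
\end{proposition}
\noindent\textbf{Proof:} See Appendix~\ref{pf:role}.\hfill$\blacksquare$

\subsection*{Example: Two Intervals}
Let $\M=[0,1]\cup[3,6]$ with $d(x,y)=|x-y|^{1/2}$, let $\PP$ be uniform on $\M$, and let $m=1/2$. Then (A1)--(A3) hold, with $a=1/4$ and $b=2$. The variable $\Sq_x(X)=|x-X|$ has density $1/4$ or $1/2$ almost everywhere on its support, so (A4) holds if gaps are allowed.

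For $x\in[0,1]$ we have $J_x=[\max(x,1-x),\,3-x]$, whose length is at most $2$, with equality at $x=0$. For $x\in[3,6]$, the function $F_x$ increases strictly on $[0,3/2]$ to at least $3/8$, so $J_x$ is a point. Hence the population minimizer at $0$ is not unique when $c<1$, and the linear bias bound is false when $c=1$. Some restriction on gaps is therefore needed in Proposition 3.1 and Theorem 5.1 of \citet{MD}.

\section{Concluding Remarks}\label{sec:end}
Lipschitz continuity, consistency and linear maximum bias of the Huberized DTM are three instances of inequality \eqref{eq:main}. Its hypotheses hold, for example, for every absolutely continuous law with compact connected support in Euclidean space: spheres are null, and $\Sq_x(\Su_\PP)$ is an interval. As in the original treatment, the constant comes from compactness. Its dependence on $m$ and $c$ is not studied here.

\appendix
\section{Proofs of the Lemmas and the Proposition}

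\subsection{Proof of Lemma \ref{lem:rips}}\label{pf:rips}
Let $C\subseteq A\times A'$ be a correspondence such that
\begin{equation}\label{eq:corr}
d(x,y)+|f(x)-g(y)|\le\varepsilon\quad\text{for all }(x,y)\in C.
\end{equation}
If $(x,y)\in C$ and $t\ge f(x)$, the plane vector $(r^f_x(t),f(x))$ has length $t$. So the vector $(r^f_x(t)+d(x,y),\,g(y))$ has length at most $t+\varepsilon$. That is, $g(y)\le t+\varepsilon$ and $r^f_x(t)+d(x,y)\le r^g_y(t+\varepsilon)$. For $x,x'\in\sigma\in\VR_t(A,f)$ and $(x,y),(x',y')\in C$, it follows that
\[
d(y,y')\le d(y,x)+r^f_x(t)+r^f_{x'}(t)+d(x',y')\le r^g_y(t+\varepsilon)+r^g_{y'}(t+\varepsilon).
\]
By symmetry and Theorem~\ref{thm:cdo}, the modules of $\VR(A,f)$ and $\VR(A',g)$ are $\varepsilon$-interleaved.

The graph of $f$ over $A$ lies in $\M\times[0,D]$ and so is totally bounded. For every $\varepsilon>0$ we can therefore satisfy \eqref{eq:corr} with $g=f$ and a finite set in place of $A'$. The map in the homology of $\VR(A,f)$ from scale $t$ to scale $t+2\varepsilon$ then factors through the homology of a finite complex. This proves q-tameness.

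Finally, if $g$ is $L$-Lipschitz, the correspondence $\{(x,y)\in A\times A':d(x,y)\le d_H(A,A')\}$ satisfies \eqref{eq:corr} with $\varepsilon=\|f-g\|_\infty+(1+L)d_H(A,A')$. Theorem~\ref{thm:cdo} gives the bound.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:window}}\label{pf:window}
We have
\[
\frac{\partial}{\partial\theta}\rho_c(s-\theta)=\max\big(-c,\min(\theta-s,c)\big)=\int_{\theta-c}^{\theta+c}\one_{\{s\le t\}}\,dt-c .
\]
This is bounded, so the convex function $\theta\mapsto\int\rho_c(s-\theta)\,dG(s)$ has derivative $\int_{\theta-c}^{\theta+c}G(t)\,dt-c$. The derivative is continuous, negative for $\theta<0$ and positive for $\theta>D^2$. Its zeros, which are the minimizers, therefore exist and lie in $[0,D^2]$.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:main}}\label{pf:main}
On $\M\times[0,D]$ define
\[
\Psi(x,r)=\int_{r^2-c}^{r^2+c}G_x(t)\,dt-c,\qquad\text{so that}\qquad
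\partial_r\Psi(x,r)=2r\big[G_x(r^2+c)-G_x(r^2-c)\big]\ge0 .
\]
By Lemma~\ref{lem:window}, the zeros of $\Psi(x,\cdot)$ are the square roots of the Huber centres of $G_x$. Since $\PP(\Sq_x=t)=0$ by (H1), dominated convergence shows that $F_x(t)$ is jointly continuous in $(x,t)$. Hence $\Psi$ and $\partial_r\Psi$ are jointly continuous.

\medskip\noindent\emph{Step 1: the residual bounds the error.}
The functions $\Psi$ and $\partial_r\Psi$ have no common zero. Indeed, $\Psi(x,0)=\int_0^cG_x-c<0$, because $G_x$ is continuous and $G_x(0)=0$. At a common zero with $r>0$, the function $G_x$ would be constant on $[r^2-c,r^2+c]$ with value $1/2$, contrary to (H2). By compactness there is $\beta>0$ such that
\[
\partial_r\Psi+|\Psi|\ge\beta\quad\text{on }\M\times[0,D].
\]
Fix $x$, and integrate this inequality over the interval between a zero $r_0$ of $\Psi(x,\cdot)$ and any $r\in[0,D]$. The first term integrates to $|\Psi(x,r)|$. By monotonicity, the second is at most $|\Psi(x,r)|$ throughout the interval. Thus
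\begin{equation}\label{eq:error}
\beta\,|r-r_0|\le(1+D)\,|\Psi(x,r)| .
\end{equation}
In particular the zero is unique, and $r_0=\delta(x)$.

\medskip\noindent\emph{Step 2: the residual is small.}
Let $r^2$ be a Huber centre of $T_\mu F$. Pointwise, $|T_mF_x-T_mF|\le|F_x-F|/m$. Also $T_\mu F\le T_mF\le(\mu/m)T_\mu F$, so $|T_mF-T_\mu F|\le(\mu-m)/m$, and this difference vanishes outside $[0,D^2]$. Using \eqref{eq:window} for $T_\mu F$, we get
\begin{equation}\label{eq:resid}
|\Psi(x,r)|=\bigg|\int_{r^2-c}^{r^2+c}\big(T_mF_x-T_\mu F\big)\,dt\bigg|
\le\frac{\|F-F_x\|_1+D^2(\mu-m)}{m}.
\end{equation}
Inequalities \eqref{eq:error} and \eqref{eq:resid} give \eqref{eq:main} with $K=(1+D)/(m\beta)$.\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:role}}\label{pf:role}
(a) The midpoint of any interval of length $2c$ inside $J_x$ solves \eqref{eq:window} for $G_x$, so uniqueness fails if $|J_x|>2c$. Conversely, if $\theta<\theta'$ are two solutions, subtraction gives $\int_\theta^{\theta'}[G_x(u+c)-G_x(u-c)]\,du=0$. The integrand is continuous and nonnegative, so it vanishes, and $G_x$ is constant on $[\theta-c,\theta'+c]$. By \eqref{eq:window} the constant is $1/2$, so $|J_x|>2c$.

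\medskip\noindent
(b) The continuity of $\Psi$, the inequality $\Psi(x,0)<0$ and the bound \eqref{eq:resid} use only (H1). By (a), the graph of $\delta$ is the zero set of $\Psi$. It is therefore compact and avoids $r=0$, so $\delta$ is continuous and $\min\delta>0$.

With $h=2D\,d(x,y)$ we have $G_x(t)\le G_y(t+h)$ for all $t$. The left side of \eqref{eq:window} for $G_y$ is thus at least $c$ at $\theta=\delta(x)^2+h$, whence $\delta(y)^2\le\delta(x)^2+h$. By symmetry, $\delta$ is $(D/\min\delta)$-Lipschitz.

For $\varepsilon>0$, the function $|\Psi|$ is bounded away from $0$ on the compact set $\{(x,r):|r-\delta(x)|\ge\varepsilon\}$. On the other hand, \eqref{eq:resid} gives $\sup_x|\Psi(x,\widehat\delta_n(x))|\le(E_n+D^2/n)/m$, where $E_n\to0$ almost surely by the argument in Appendix~\ref{pf:cons}, which uses neither (H1) nor (H2). This proves Theorem~\ref{thm:cons}. Theorem~\ref{thm:dgm} and \eqref{eq:biasdgm} follow as before.

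\medskip\noindent
(c) Write $J_x=[u,u+2c]$, so that $\delta(x)^2=u+c$. Let $\QQ$ be the point mass at $x$, and let $0<\alpha<m$. On $[0,\infty)$ the contaminated distribution function is $F=F_x+\alpha(1-F_x)$. It is continuous there and $F(0)<m$, so $\mu=m$ in \eqref{eq:cond}. The function $G=T_mF$ satisfies $G\ge G_x$ everywhere and $G\ge(1+\alpha)/2$ on $J_x$. Fix $N>0$. If $N\alpha\le c$, then
\[
\int_{u-N\alpha}^{u+2c-N\alpha}G(t)\,dt-c\ \ge\ \alpha\Big[\frac c2-N\Big(\frac12-G_x(u-N\alpha)\Big)\Big].
\]
The right side is positive for small $\alpha$, since $G_x$ is continuous and $G_x(u)=1/2$. Hence $\delta_\alpha(x)^2<\delta(x)^2-N\alpha$, and $B(\alpha)\ge N\alpha/(2D)$ for small $\alpha$. As $N$ is arbitrary, the claim follows.\hfill$\blacksquare$

\section{Proofs of the Theorems}

\subsection{Proof of Theorem \ref{thm:cons}}\label{pf:cons}
Put $e_n(x)=\|F_{n,x}-F_x\|_1$ and $E_n=\sup_xe_n(x)$. Since $0\le k/n-m<1/n$, inequality \eqref{eq:main} with $F=F_{n,x}$ and $\mu=k/n$ gives
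\[
\|\widehat\delta_n-\delta\|_\infty\le K\big(E_n+D^2/n\big).
\]
By \eqref{eq:move} for $\PP$ and $\PP_n$, the function $e_n$ is $4D$-Lipschitz; in particular, $E_n$ is measurable. For each fixed $x$, the classical Glivenko--Cantelli theorem gives $e_n(x)\le D^2\sup_t|F_{n,x}(t)-F_x(t)|\to0$ almost surely. Applying this at the points of a finite $\varepsilon$-net of $\M$ yields $\limsup_nE_n\le4D\varepsilon$ almost surely. Let $\varepsilon\downarrow0$ along a sequence.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:bias}}\label{pf:bias}
Fix $x$ and $\QQ$. Under $\PP_\alpha$, the distribution function of $\Sq_x$ is $F=(1-\alpha)F_x+\alpha H$ for some $H\in\mathcal D$, so $\|F-F_x\|_1\le\alpha D^2$. Since $F_x$ is continuous, the jumps of $F$ are at most $\alpha$, and so $\mu=F(F^{-1}(m))\in[m,m+\alpha]$. By \eqref{eq:cond} and \eqref{eq:main}, $|\delta_\alpha(x)-\delta(x)|\le2KD^2\alpha$.\hfill$\blacksquare$

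\end{document}
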